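# Deep quantum neural networks with analytic activation functions at optimal query cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum neuron can store its output in an amplitude and pass it to the next layer without measurement. Maronese, Destri and Prati obtained such a neuron for analytic activation functions. In their construction and in later ones, each layer calls the previous one several times, so the cost grows exponentially with the depth. Here we remove this growth for the standard smooth activations. Consider a network of depth $L$ and arbitrary width, whose activation has slope at most 1 and whose weight rows have $\ell_1$ norm at most 1. We write its output into the amplitude of one qubit, with error $\epsilon$ and no postselection, using $O(\sqrt L\log(1/\epsilon))$ queries to the input. This holds for every analytic activation whose points of unit slope are nondegenerate, including tanh, sigmoid, sine, swish and GELU. For tanh and sigmoid networks with row norms at most $g\ge1$, we prove that the query complexity is $\Theta\big((g^2+g^4+\dots+g^{2L})^{1/2}\log(1/\epsilon)\big)$ whenever $\epsilon\le c/L$.

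## I. Introduction

A neural network alternates linear maps with a nonlinear activation function. If the value of a neuron is stored in an amplitude, the activation can only be applied by calling the circuit that prepares this amplitude more than once. The cost of a deep network depends on how these calls accumulate.

Maronese, Destri and Prati [1] start from a unitary having the amplitude $z=(\vec w\cdot\vec x+b)/(N_{in}+1)$. With $d$ calls they produce the amplitude $2^{-d/2}T_d(z)/C_d$, where $T_d$ is the Taylor polynomial of the activation and $C_d$ is a further normalization. For one neuron, the quantum singular value transformation [2–4] removes both the exponential normalization and the need for a convergent Taylor series, at a cost of $O(\log(1/\epsilon))$ calls.

Proposals for several layers are of two kinds. The first estimates the intermediate values and pays a power of $1/\epsilon$ [5]. The second nests polynomial transformations, whose degrees multiply. With degree $d$ in each of $L$ layers, a factor $d^L$ appears in Refs. [3, 6], and the $L$ residual blocks of Ref. [7] cost a factor $\log^{2L}(\sqrt N/\epsilon)$. A recent review lists a fully coherent algorithm for general networks with polynomial dependence on the depth as an open problem [8].

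We obtain such an algorithm in the normalization of Ref. [1], and we determine its optimal cost. Let the slope of the activation be at most 1, let every weight row have $\ell_1$ norm at most $g\ge1$, and put

$$\Xi=(g^2+g^4+\dots+g^{2L})^{1/2}.$$

The normalization of Ref. [1] corresponds to $g=1$, where $\Xi=\sqrt L$. Our main result, Theorem 3, computes the whole network with

$$O\big(\Xi\log(1/\epsilon)\big)$$

queries, independently of the width. It holds at every gain $g$ for tanh, sigmoid and sine, and on an interval $1\le g\le g_0$ for every nondegenerate analytic activation. For an arbitrary analytic activation it holds with an additional factor $\kappa^L$, where $\kappa$ is a constant. Theorem 4 shows that the bound is optimal for tanh and sigmoid, jointly in the depth and the precision.

The algorithm scatters a wave on a tree, an idea taken from the evaluation of Boolean formulas [9, 10]. The tree is a transducer in the sense of Belovs, Jeffery and Yolcu [11]. Methods for running transducers with logarithmic dependence on the error are due to Chen *et al.* [12], An *et al.* [13] and Low [14], and these works also use Cayley transforms. Our Theorem 1 is essentially an instance of Low's analytic compilation theorem with port delays, and is proved here for completeness.

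These general methods leave one difficulty: any constant factor lost at each activation still gives a cost exponential in $L$. The new ingredient, Theorem 2, realizes the activation with no such loss.

Section II gives the definitions and the strategy. Section III turns a tree into a circuit, and Section IV approximates the activation functions. Section V proves the main theorem. Section VI treats the gate count and the lower bounds, and Section VII concludes.

## II. Definitions and general strategy

Let $f$ be real analytic on a neighbourhood of a compact interval $I$, with $|f'|\le1$ on $I$. An activation with slope bound $\ell$ is brought to this form by passing to $f(\cdot/\ell)$ and multiplying the weights and biases by $\ell$. Thus the sigmoid becomes $\frac12+\frac12\tanh 2z$. Fix $M>\max_I|f|$. For tanh and sigmoid one may take $M=1$. Constants $c,C>0$ and implied constants depend only on $f,I,M$.

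A *peak* is a point of $I$ where $|f'|=1$. We call $f$ *nondegenerate* if $f''=0$ and $f'''\ne0$ at every peak. There are then finitely many peaks. After normalization by the largest slope on $\mathbb R$, the functions tanh, sigmoid, sine, erf, swish and GELU are all nondegenerate, because their second derivatives have only simple real zeros.

A network of depth $L$, width $N$ and gain $g\ge1$ maps $\vec x^{\,0}\in[-1,1]^N$ to $y=x^L_1$ through

$$z^l_j=\sum_kw^l_{jk}x^{l-1}_k+b^l_j,\qquad x^l_j=f(z^l_j),\qquad \sum_k|w^l_{jk}|\le g .$$

The weights and biases are known, and we assume that $z^l_j\in I$ for every input.

The input is given by $n$-qubit unitaries $U_k$ with $\langle0|U_k|0\rangle=x^0_k$. A *query* is one controlled application of $\sum_k|k\rangle\langle k|\otimes U_k$ or of its inverse. Up to NOT gates, the unitaries $U_z$ of Ref. [1] have this form.

We write $\operatorname{Cay}(a)=(1+ia)(1-ia)^{-1}$. This map sends the upper half-plane to the unit disc, and $\operatorname{Cay}(\tan\theta)=e^{2i\theta}$.

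A *Pick function* is a holomorphic function on the upper half-plane with nonnegative imaginary part. We use Nevanlinna's representation [15, Sec. V.4]: if a Pick function $a$ continues analytically across $(-r,r)$ with real values, then

$$a(\theta)=a(0)+\int\frac{\theta}{1-t\theta}\,d\mu(t)\tag{1}$$

for a finite positive measure $\mu$ on $[-1/r,1/r]$. In particular, $a$ is nondecreasing on $(-r,r)$.

The strategy is to represent each neuron by a Pick function $a(\theta)$ of the frequency of the wave, with $a(0)$ close to the value of the neuron. The cost is governed by the largest $r$ for which all the intervals $[a(-r),a(r)]$ remain short. These intervals propagate through the layers as in interval arithmetic [16]. We arrange that an activation turns a width $d$ into essentially $d+O(d^3)$. At $g=1$, an initial width of order $L^{-1/2}$ then survives $L$ layers.

## III. Computation of the response of a tree

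A *vertex* is specified by a finite-dimensional space $\mathcal K$ and a triple $(a_0,\beta,B)$, where $a_0\in\mathbb R$, $\beta\in\mathcal K$ and $B$ is Hermitian on $\mathcal K$. For an operator $D$ with positive definite imaginary part, put

$$a=a_0+\beta^\dagger(D^{-1}-B)^{-1}\beta .\tag{2}$$

The imaginary part of $D^{-1}-B$ is negative definite, so the inverse exists and $\operatorname{Im}a\ge0$.

**Lemma 1.** *There is a unitary $S$ on $\mathbb C\oplus\mathcal K$, independent of $D$, such that $S(p,\mathbf p)=(q,\mathbf q)$ and $\mathbf p=\operatorname{Cay}(D)\mathbf q$ imply $q=\operatorname{Cay}(a)p$.*

**Proof:** Set

$$H=\begin{pmatrix}a_0&\beta^\dagger\\ \beta&B\end{pmatrix},\qquad Z=1\oplus(-i\mathbb 1),\qquad S=Z\operatorname{Cay}(H)Z .$$

Define $(e,\mathbf j)=(1-iH)^{-1}Z(p,\mathbf p)$ and $(j,\mathbf e)=H(e,\mathbf j)$. Then

$$p=e-ij,\qquad q=e+ij,\qquad \mathbf p=\mathbf e+i\mathbf j,\qquad \mathbf q=\mathbf e-i\mathbf j .$$

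The hypothesis on $\mathbf p$ says that $\mathbf j=D\mathbf e$. Since $\mathbf e=\beta e+B\mathbf j$, we get $\mathbf j=(D^{-1}-B)^{-1}\beta e$. Hence $j=a_0e+\beta^\dagger\mathbf j=ae$. $\square$

Consider now a finite rooted tree of vertices, and fix an integer delay $\Delta\ge1$. At an internal vertex, $\mathcal K$ has one basis vector for each child. A leaf carries an index $k$ and a sign. Its space $\mathcal K$ is that of the Hermitian unitary

$$O_k=|0\rangle\langle1|\otimes U_k^\dagger+|1\rangle\langle0|\otimes U_k ,$$

and its triple is $(0,|+\rangle|0\rangle,0)$. The *response* $a(\theta)$ of a vertex is defined recursively by Eq. (2), with the following choice of $D$.

- At a leaf, $D=\tan\Delta\theta\pm O_k\sec\Delta\theta$. Thus $a(\theta)=\tan\Delta\theta\pm x^0_k\sec\Delta\theta$.
- At an internal vertex, $D$ is diagonal. Its entries are the *delayed responses* $\tilde a=(a+\tan\theta)/(1-a\tan\theta)$ of the children.

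In these two cases we have, respectively,

$$\operatorname{Cay}(D)=\pm i\,e^{i\Delta\theta}O_k,\qquad \operatorname{Cay}(\tilde a)=e^{2i\theta}\operatorname{Cay}(a).\tag{3}$$

By induction, $\operatorname{Im}D>0$ when $\operatorname{Im}\theta>0$. All responses and delayed responses are therefore Pick functions. They are rational in $e^{i\theta}$ and real on the real axis away from their poles.

The *mirror image* of a tree is obtained by changing the signs of all the leaves and of every $a_0$ and $B$. By induction on Eq. (2), its response is $-a(-\theta)$ and its delayed response is $-\tilde a(-\theta)$.

**Theorem 1.** *Let $0<r\le1/\Delta$ and $0<\epsilon<1/2$. Suppose that for every input the response $\xi$ of the root is analytic on $[-r,r]$, with $\xi(r)-\xi(-r)\le1/2$. Then there is a circuit $W$, making $O((\Delta r)^{-1}\log(1/\epsilon))$ queries, such that*

$$|\langle0|W|0\rangle-\operatorname{Cay}(\xi(0))|\le\epsilon .$$

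**Proof:** We first define a walk. Its space is the direct sum of the spaces $\mathbb C\oplus\mathcal K$ of all the vertices, where $\mathbb C$ is the port facing the parent. At each leaf we replace $\mathcal K$ by a ring of $\Delta$ copies. At the root we replace the parent port by a tape with cells $0,1,2,\dots$. Step $t=0,1,\dots$ consists of three operations.

1. Each vertex applies its unitary $S$. The root uses tape cell $t$, and each leaf uses the first place of its ring.
2. The two ports of each edge are exchanged, and each ring is rotated by one place.
3. If $\Delta$ divides $t+1$, the operator $\pm iO_k$ is applied at every place of every ring. This takes two queries in total.

A wave crosses an edge in one step. A wave entering a ring returns after $\Delta$ steps, having been multiplied by $\pm iO_k$ exactly once.

Start with amplitudes $p_t$ on the tape and zero elsewhere. Form the generating functions in $\zeta=e^{i\theta}$, $|\zeta|<1$, of the waves entering and leaving each port. By Eq. (3) and induction from the leaves, they satisfy the hypothesis of Lemma 1 at every vertex. Hence tape cell $t$ ends with the amplitude $\sum_{k\le t}G_kp_{t-k}$, where

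$$G(\zeta)=\sum_{k\ge0}G_k\zeta^k=\operatorname{Cay}(\xi(\theta)).$$

The function $G$ is rational and has modulus 1 on the unit circle.

Next we approximate $G(1)$. Equation (1) gives $r\|\mu\|\le\xi(r/2)-\xi(-r/2)\le1/2$. It follows that $|\xi(\theta)-\xi(0)|\le1/2$ for complex $|\theta|\le r/2$. So $G(e^{i\theta})$ is holomorphic and bounded by 3 on this disc.

Let $h=\lceil16/r\rceil$ and $K=mh$, for an integer $m\ge1$. Let $T'$ be the sum of $m$ independent uniform variables on $\{0,\dots,h-1\}$. Let $T$ be the sum of $T'$ and an independent uniform variable on $\{0,\dots,K-1\}$. Extracting Taylor coefficients gives

$$G(1)-\sum_kG_k\Pr[T\ge k]=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{G(1)-G(e^{i\theta})}{1-e^{i\theta}}\;\mathbb E\,e^{-iT\theta}\,d\theta .\tag{4}$$

Deform the segment $[-r/2,r/2]$ into the lower semicircle. On the new contour we have $|e^{-i\theta}|\le1$ and $|1-e^{\pm i\theta}|\ge|\theta|/2$. Each summand of $T'$ thus contributes to the expectation a factor of modulus at most $4/(h|\theta|)\le r/(4|\theta|)\le1/2$. The last summand of $T$ contributes at most 1. The integrand is therefore $O(2^{-m}r/|\theta|^2)$, and Eq. (4) is $O(2^{-m})$.

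Take $p_t=1/K$ for $0\le t<K$ and $p_t=0$ otherwise, and take $q_t=\Pr[T'\ge t-K+1]$ for $t\ge0$. Then $q_t=0$ for $t\ge2K$, and

$$\sum_tp_tq_{t+k}=\Pr[T\ge k],\qquad \|p\|\,\|q\|\le\sqrt2 .$$

Prepare the tape vector $\|q\|p/2$, completed to a unit vector by an idle state. Run $2K$ steps, which use $2K$ cells, and undo a preparation of $q/\|q\|$. This circuit $V$ has the amplitude

$$\omega=\langle0|V|0\rangle=\tfrac12G(1)+O(2^{-m}).$$

Finally, apply one round of amplitude amplification as in Ref. [17]. With $R=\mathbb 1-2|0\rangle\langle0|$ and $W=-VRV^\dagger RV$, we have

$$\langle0|W|0\rangle=3\omega-4|\omega|^2\omega=G(1)+O(2^{-m}).$$

It suffices to take $m=O(\log(1/\epsilon))$. The circuit has $O(r^{-1}\log(1/\epsilon))$ steps, and one step in every $\Delta$ makes queries. $\square$

## IV. Approximation of analytic activation functions

A *lift* centred at $x_0\in\mathbb R$ is a rational function $P(u,v)$ of the form (2), in which $D$ is diagonal and each diagonal entry is either $u-x_0$ or $x_0-v$. Its *size* is $\dim\mathcal K$. Representations of this kind are familiar from the theory of Pick functions of several variables [18].

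We think of a lift as sending the interval $[v,u]$ to $[P(v,u),P(u,v)]$. At generic real points $dP=\psi^\dagger(dD)\psi$, with $\psi=(1-BD)^{-1}\beta$. Hence $\partial_uP\ge0\ge\partial_vP$ at all real points where $P$ is analytic.

**Lemma 2.** *Lifts with a common centre are closed under sums, under addition of real constants, and under $P(u,v)\mapsto-P(v,u)$. If $P_1$ and $P_2$ have $a_0=0$, then $P_1/(1-P_1P_2)$ is a lift. Sizes add under the two binary operations.*

*Moreover, for $\lambda,t\in\mathbb C$ there is a lift $E_{\lambda,t}$ of size 2, with centre 0 and $a_0=0$, such that for real $u=x+s$ and $v=x-s$*

$$E_{\lambda,t}(x,x)=\operatorname{Re}\frac{\lambda x}{1-tx},\qquad \frac{E_{\lambda,t}(u,v)-E_{\lambda,t}(v,u)}{u-v}=\frac{|\lambda|}{|1-tx|^2-|t|^2s^2}.\tag{5}$$

**Proof:** Sums are given by direct sums, and constants are added to $a_0$. For $-P(v,u)$, negate $a_0$ and $B$ and exchange the two kinds of entries of $D$. For $P_1/(1-P_1P_2)$, take

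$$D=D_1\oplus D_2,\qquad \beta=\beta_1\oplus0,\qquad B=\begin{pmatrix}B_1&\beta_1\beta_2^\dagger\\ \beta_2\beta_1^\dagger&B_2\end{pmatrix}.$$

Eliminating the second block gives $\beta_1^\dagger(D_1^{-1}-B_1-P_2\beta_1\beta_1^\dagger)^{-1}\beta_1=P_1/(1-P_1P_2)$.

For the last claim, write $\lambda=(p+iq)^2$ and $t=t_1+it_2$ with $p,q,t_1,t_2$ real. The choice $D=\operatorname{diag}(u,-v)$, $\beta=(p,q)$ and $B=\begin{pmatrix}t_1&t_2\\t_2&-t_1\end{pmatrix}$ gives

$$E_{\lambda,t}(u,v)=\frac{p^2u(1-t_1v)-q^2v(1-t_1u)-2pq\,t_2uv}{1-t_1(u+v)+|t|^2uv},$$

and Eq. (5) follows. $\square$

We say that a function $h$ has *stretch* $\kappa$ on an interval $J$ if there are a centre and constants $C,d_*>0$ with the following property. For each $\eta\in(0,1/2)$ there is a lift $P$ of size at most $C\log(1/\eta)$, analytic at all $(u,v)\in J^2$ with $|u-v|\le d_*$, such that

$$|P(x,x)-h(x)|\le\eta,\qquad P(u,v)-P(v,u)\le(\kappa+\eta+Cd^2)\,d\tag{6}$$

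for all $x,u,v\in J$ with $d=u-v\in[0,d_*]$.

**Theorem 2.**

*(a) A function that is real analytic near a compact interval has finite stretch on it.*

*(b) If $f$ is nondegenerate, every point of $I$ has a neighbourhood on which $f$ has stretch 1.*

*(c) The functions tanh, sigmoid and sine have stretch 1 on every compact interval.*

**Proof:** (a) Translate so that $0\in J$. For a thin ellipse surrounding $J$, Cauchy's formula gives

$$h(x)=h(0)+\frac1{2\pi i}\oint\frac{h(w)-h(0)}{w^2}\,\frac{x}{1-x/w}\,dw .$$

In the usual parametrization, the integrand is periodic, holomorphic and bounded in a fixed strip, uniformly for $x\in J$. The trapezoidal rule with $m$ nodes $w_k$ therefore has error $e^{-\Omega(m)}$. Taking real parts, we obtain a lift

$$P=h(0)+\sum_kE_{\lambda_k,1/w_k},\qquad \sum_k|\lambda_k|=O(1).$$

The denominators in Eq. (5) equal $(|w_k-x|^2-s^2)/|w_k|^2$. They are bounded below when $s$ is small, which proves (a).

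(b) Translate the point to 0, and carry out the same construction on a small circle about 0. Now $m\lambda_k=(h(w_k)-h(0))/w_k$, which is as close to $h'(0)$ as we wish. If $J$ is much smaller than the circle, then $1-x/w_k$ and the denominators in Eq. (5) are as close to 1 as we wish.

Thus for every $\delta>0$ there is a neighbourhood $J$ of 0 on which, for all $m$, the resulting lift $R$ satisfies

$$0\le\frac{R(u,v)-R(v,u)}{u-v}\le|h'(0)|+\delta,\qquad |R(x,x)-h(0)-h'(0)x|\le\delta|x| .\tag{7}$$

Taking $h=f$ settles every point that is not a peak.

At a peak the loss $\delta$ must be removed. By Lemma 2 we may subtract a constant and change the sign, so that

$$f(x)=x-\gamma x^3+O(x^4).$$

Here $\gamma>0$, because $f$ is nondegenerate and $|f'|\le1$ on $I$. We use one step of the classical Julia–Nevanlinna reduction:

$$h(x)=\frac1{f(x)}-\frac1x=\gamma x+O(x^2).$$

Let $R$ be the lift of $h$ satisfying Eq. (7) with $\delta=\gamma/8$. Lemma 2, applied to $u$ and $-R(v,u)$, shows that

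$$P(u,v)=\frac{u}{1+uR(v,u)}$$

is a lift. Since $xR(x,x)\ge0$, we have $P(x,x)=f(x)+O(e^{-\Omega(m)})$ on $J$. A direct computation gives

$$\frac{P(u,v)-P(v,u)}{u-v}=\frac{1+uv\,\dfrac{R(u,v)-R(v,u)}{u-v}}{\big(1+uR(v,u)\big)\big(1+vR(u,v)\big)} .\tag{8}$$

Write $u=x+s$ and $v=x-s$ with $s\ge0$. Since $uv\le x^2$, the numerator is at most $1+\frac98\gamma x^2$.

By monotonicity and Eq. (7), both $R(u,v)$ and $R(v,u)$ are within $O(s)$ of $R(x,x)$. Each factor of the denominator is therefore at least

$$1+\tfrac78\gamma x^2-O(|x|s+s^2)\ \ge\ 1+\tfrac34\gamma x^2-Cs^2 ,$$

with $C$ independent of $m$. For small $s$ both factors are positive, and their product is at least $1+\frac32\gamma x^2-2Cs^2$. Since $\frac98<\frac32$, the ratio (8) is at most $1/(1-2Cs^2)$. This gives stretch 1.

(c) The partial fraction expansion of tanh reads

$$\tanh x=\int\frac{x}{1+\tau x^2}\,d\sigma(\tau),$$

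where $\sigma$ has mass $2\tau$ at each point $\tau=((k+\frac12)\pi)^{-2}$, $k\ge0$. Its total mass is 1.

Gaussian quadrature replaces $\sigma$ by a probability measure with $m$ atoms $\tau_k\in[0,1]$, of weights $\lambda_k$, having the same moments up to order $2m-1$. For $x\in J$ the integrand is holomorphic and bounded in a fixed complex neighbourhood of $0\le\tau\le1$, so the error is $e^{-\Omega(m)}$. For the lift $\sum_kE_{\lambda_k,i\sqrt{\tau_k}}$, the ratios in Eq. (5) sum to at most $1/(1-s^2)$. For the sigmoid, replace $\tau$ by $4\tau$ and add $\frac12$.

For the sine, let $J\subseteq[-A,A]$ and use

$$\tan\frac x2=\int\frac{x}{1-tx}\,d\sigma'(t),$$

where $\sigma'$ has mass $2t^2$ at each point $t=1/((2k+1)\pi)$, $k\in\mathbb Z$. Keep the finitely many atoms with $|t|>1/(2A)$, and apply Gaussian quadrature to the rest. This gives a sum $T(x)$ of $O(m)$ terms $\lambda x/(1-tx)$, with $\lambda>0$ and $t$ real. In particular, $T(u)$ and $-T(v)$ are lifts with $a_0=0$.

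The difference $T(x)-\tan(x/2)$ and its derivative are $O(e^{-\Omega(m)})$ on $[-A,A]$. Hence $T=\tan(\vartheta/2)$ for an analytic function $\vartheta$ with $\vartheta(0)=0$ and

$$\vartheta'=\frac{2T'}{1+T^2}=1+O(e^{-\Omega(m)}).$$

By Lemma 2,

$$P(u,v)=\frac{2T(u)}{1+T(u)T(v)}=\frac{2\sin(\vartheta(u)/2)\cos(\vartheta(v)/2)}{\cos\big((\vartheta(u)-\vartheta(v))/2\big)}$$

is a lift. It satisfies $P(x,x)=\sin\vartheta(x)$ and $P(u,v)-P(v,u)=2\tan\big((\vartheta(u)-\vartheta(v))/2\big)$. This gives Eq. (6) with $\kappa=1$. $\square$

## V. Computation of the output amplitude

We now assemble the lifts into a tree for the whole network.

**Theorem 3.** *For every network as in Section II and every $\epsilon\in(0,1/2)$, there is a unitary circuit that maps $|0\rangle|0\cdots0\rangle$ to within distance $\epsilon$ of*

$$\Big(\sqrt{1-(y/M)^2}\,|0\rangle+(y/M)\,|1\rangle\Big)|0\cdots0\rangle .$$

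*For constants $\kappa\ge1$ and $g_0>1$ depending only on $f$ and $I$, its number $Q$ of queries satisfies the following bounds.*

*(a) $Q=O(\kappa^L\,\Xi\log(1/\epsilon))$ for every analytic $f$.*

*(b) $Q=O(\Xi\log(1/\epsilon))$ if $f$ is nondegenerate and $g\le g_0$.*

*(c) $Q=O(\Xi\log(1/\epsilon))$ for every $g$ if $f$ is tanh, sigmoid or sine.*

**Proof:** *Choice of the lifts.* We find a constant $\delta>0$ and assign to each neuron of layer $l$ an interval $J$ from a fixed finite family. The function $f$ will have stretch $\kappa_l\ge1$ on $J$, and $J$ will contain $[z^l_j-\delta,z^l_j+\delta]$ for every input. Put $\Pi=\kappa_1\cdots\kappa_L$.

In cases (a) and (c), take a slight enlargement of $I$ for all the neurons. Theorem 2 gives $\Pi=\kappa^L$ and $\Pi=1$, respectively.

In case (b), cover $I$ by finitely many open intervals of stretch 1. Choose $\delta$ so that each interval $[z-2\delta,z+2\delta]$ with $z\in I$ lies in one of them. Since $|f'|<1$ outside a finite set, compactness gives $\chi<1$ such that

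$$|f(z)-f(z')|\le\chi\max(|z-z'|,\delta)\qquad(z,z'\in I).$$

Let $g_0=\chi^{-1/2}$, and let $\omega_l$ be the largest oscillation of any $z^l_j$ over all inputs. Then $\omega_1\le|I|$ and $\omega_{l+1}\le\chi^{1/2}\max(\omega_l,\delta)$. Hence $\omega_l\le\delta$ beyond a constant number $L_0$ of layers.

In those later layers, choose an interval of the cover containing the $2\delta$-neighbourhood of the value of $z^l_j$ at the input $\vec x^{\,0}=0$. In the first $L_0$ layers use Theorem 2(a), decreasing $\delta$ if necessary. This gives $\Pi\le\kappa^{L_0}=O(1)$.

In all cases, append a readout neuron with argument $y$ and activation $\tan(\frac12\arcsin(y/M))$. By Theorem 2(a), it has finite stretch on a neighbourhood of $f(I)$. Take all the lifts with accuracy $\eta=c\,\epsilon^2(2g)^{-L}$.

*The tree.* The tree of the input $x^0_k$ is the leaf $(k,+)$. Consider a neuron with weights $w_k$, bias $b$ and a lift $P$ centred at $x_0$. Its *sum tree* has a root with triple

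$$\big(b-x_0,\ (\sqrt{|w_k|})_k,\ 0\big).$$

The $k$-th child is the tree of the $k$-th neuron of the previous layer, mirrored if $w_k<0$. The response of the sum tree is $b-x_0+\sum_k|w_k|\tilde a_k(\theta)$. Write its delayed response as $u(\theta)-x_0$.

The tree of the neuron has a root carrying the triple of $P$. We attach a copy of the sum tree for each entry $u-x_0$ of $D$, and a mirror image for each entry $x_0-v$. Its response is therefore

$$P\big(u(\theta),u(-\theta)\big).\tag{9}$$

Let $\xi$ be the response of the readout neuron.

At $\theta=0$ these formulas evaluate the network with each activation replaced by $P(x,x)$. Since $|f'|\le2$ near $I$, induction shows that the errors in all the arguments and in $\xi(0)$ are $O(\eta(2g)^L)$. If $c$ is small, the errors in the arguments are below $\delta/2$, and

$$|\operatorname{Cay}(\xi(0))-e^{i\varphi}|\le\epsilon^2/4,\qquad \varphi=\arcsin(y/M).\tag{10}$$

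*Propagation of the widths.* For a small constant $c_0$, set

$$\Delta=L,\qquad \rho=\frac{c_0}{\Pi\,\Xi},\qquad r=\frac\rho L .$$

The *width* of a response analytic on $[-r,r]$ is $a(r)-a(-r)$. Mirror images have equal widths. The leaves have width $d_0=2\tan\rho\le4\rho$. In layer $l$, let $d_l$ be the largest width of a neuron and let $e_l$ be the largest width of a function $u$. We prove analyticity and bound these widths by simultaneous induction.

A response of width $O(1)$ with $a(0)=O(1)$ is $O(1)$ on $[-r,r]$, by monotonicity. For small $r$, its delayed response is then analytic there, and

$$\tilde a-a=\frac{(1+a^2)\tan\theta}{1-a\tan\theta}=O(r).$$

Apply this to the children of a sum vertex and then to the sum vertex itself. As long as $g(d_{l-1}+C_1r)\le1$, we obtain

$$e_l\le g\,(d_{l-1}+C_1r)\tag{11}$$

for a constant $C_1$.

If $e_l\le\min(d_*,\delta/2)$, then for $|\theta|\le r$ the pair $(u(\theta),u(-\theta))$ lies in the region where $P$ is analytic. So the response (9) is analytic, and Eq. (6) gives

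$$d_l\le\kappa_l\,e_l\exp(\eta+C_2e_l^2).\tag{12}$$

Since $g\ge1$, $Lr=\rho$ and $L\eta\le1$, iterating Eqs. (11) and (12) yields

$$g(d_{l-1}+C_1r)\le(4+C_1)\,\rho\,\Pi\,g^l\exp\Big(1+C_2\sum_{k<l}e_k^2\Big).\tag{13}$$

Put $A=9(4+C_1)$, and suppose that $e_k\le Ac_0g^k/\Xi$ for all $k<l$. By the definition of $\Xi$,

$$C_2\sum_{k<l}e_k^2\le C_2A^2c_0^2\le1$$

when $c_0$ is small. The right side of Eq. (13) is then at most $Ac_0g^l/\Xi\le Ac_0$. For small $c_0$ this ensures the conditions of Eqs. (11) and (12) at layer $l$, and it gives $e_l\le Ac_0g^l/\Xi$. The induction is complete.

In particular, $d_L=O(c_0)$. The same argument for the readout neuron, whose only weight is 1, shows that $\xi$ is analytic on $[-r,r]$ with width $O(c_0)\le1/2$.

*The output qubit.* Apply Theorem 1 with accuracy $\epsilon^2/4$. It uses $O(\rho^{-1}\log(1/\epsilon))=O(\Pi\,\Xi\log(1/\epsilon))$ queries. By Eq. (10), $|\langle0|W|0\rangle-e^{i\varphi}|\le\epsilon^2/2$, and so

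$$\|W^{\pm1}|0\rangle-e^{\pm i\varphi}|0\rangle\|\le\epsilon .$$

Apply $W$ when the Pauli operator $Y$ of the output qubit equals $-1$, and $W^\dagger$ when it equals $+1$. Within error $\epsilon$, this prepares $e^{-i\varphi Y}|0\rangle=\cos\varphi|0\rangle+\sin\varphi|1\rangle$ and returns the other qubits to zero. $\square$

## VI. Discussion

### A. Number of gates and qubits

The tree is exponentially large, but it is never stored. A basis state of the walk consists of a path with $O(L)$ child indices, a port, a ring position, the register of $O_k$ and a tape position. The lifts have size $m=O(L\log 2g+\log(1/\epsilon))$. These registers therefore take $O(L\log(Nm)+n+\log Q)$ qubits.

A vertex carrying a lift applies one of finitely many unitaries of dimension $O(m)$. At a sum vertex, $H$ is supported on the span of the parent port and $\beta$. Hence $\operatorname{Cay}(H)$ is a two-dimensional unitary conjugated by a preparation of $\beta/\|\beta\|$. Whether a vertex is mirrored is determined by the signs along its path.

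Suppose that each layer has a loading circuit which, controlled on the neuron, prepares $\beta/\|\beta\|$ and looks up the signs, the bias, the row norm and the chosen interval. One step of the walk uses each loading circuit $O(1)$ times, together with $\operatorname{poly}(L,n,\log(Ng/\epsilon))$ other gates. There are $O(LQ)$ steps, and the tape states take $O(LQ)$ gates to prepare.

For explicitly listed weights, a loading circuit has $\tilde O(N^2)$ gates. Thus at $g=1$, for nondegenerate $f$, the whole circuit has size polynomial in $L$, $N$, $n$ and $\log(1/\epsilon)$.

### B. Optimality

The lower bounds hold already at width one, and for circuits that only produce a single correct amplitude.

**Theorem 4.** *In each case below there is a network of width one, depth $L$ and gain $g$ for which the stated bound holds. The bound applies to every $Q$-query circuit having a designated amplitude within $\epsilon$ of $y/M$ for every input unitary.*

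*(a) If $f$ is tanh or sigmoid, $I\supseteq[-g,g]$ and $\epsilon\le c/L$, then $Q=\Omega(\Xi\log(1/\epsilon))$.*

*(b) If $f$ is nondegenerate with a peak in the interior of $I$, there is $g_1>1$ such that $Q=\Omega(\Xi)$ whenever $g\le g_1$ and $\epsilon\le c/\sqrt L$.*

**Proof:** We use the polynomial method [19]. For the input

$$U=\begin{pmatrix}\sin\alpha&\cos\alpha\\ \cos\alpha&-\sin\alpha\end{pmatrix},$$

every amplitude of the circuit is a trigonometric polynomial of degree at most $Q$ in $\alpha$. We also use the inequality $g^L/\Xi\ge L^{-1/2}$.

(a) Let $F$ be the $L$-th iterate of $x\mapsto\tanh gx$. It is computed by a tanh network. A sigmoid network computes $(1+F)/2$, with $z^1=gx/2$ and $z^{l+1}=g(x^l-\frac12)$. So it suffices to treat $F$.

Let $\Psi_l$ be the $l$-th iterate of $s\mapsto\tan gs$. It is an odd Pick function, and $F(is)=i\Psi_L(s)$. For $0<|s|<1/\Xi$, the inequality $\cot^2t\ge t^{-2}-1$ gives inductively

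$$\frac{g^{2l}}{\Psi_l(s)^2}\ge\frac1{s^2}-\sum_{k=1}^lg^{2k},$$

and hence $|g\Psi_l(s)|<1$ for $l<L$. Thus $\Psi_L$ is analytic on $(-1/\Xi,1/\Xi)$. Its Taylor series begins with $g^L(s+\Xi^2s^3/3)$.

Taking the odd part of Eq. (1), we find

$$F(x)=g^L\int\frac{x}{1+\tau x^2}\,d\nu(\tau),$$

where $\nu$ is a probability measure on $[0,\Xi^2]$ with mean $\Xi^2/3$. It follows that $\nu([\Xi^2/6,\Xi^2])\ge1/6$. Since $F$ is bounded, $\nu$ has no atom at 0.

For $p=\tau^{-1/2}$, summing a geometric series gives

$$\frac{\sin\alpha}{1+\tau\sin^2\alpha}=\frac{2p^2}{\sqrt{1+p^2}}\sum_{k\ge1\text{ odd}}e^{-k\operatorname{arsinh}p}\sin k\alpha .$$

All the terms have positive coefficients. Hence the sine coefficients $b_k$ of $F(\sin\alpha)$ are nonnegative, and

$$b_k\ge c\,g^L\,\Xi^{-2}e^{-3k/\Xi}\qquad(k\text{ odd}).$$

Let $m=\max(Q,\lceil\Xi\rceil)$, and consider

$$\sum_{|j|<2m}\Big(1-\frac{|j|}{2m}\Big)\sin(3m+j)\alpha .$$

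This is $\sin 3m\alpha$ times a Fejér kernel, so its mean absolute value is at most 1. It is orthogonal to all trigonometric polynomials of degree at most $m$. Integrate it against the error of the circuit, and keep the $m$ odd frequencies between $2m$ and $4m$. We obtain

$$\epsilon\ \ge\ c'\,m\,g^L\,\Xi^{-2}e^{-12m/\Xi}\ \ge\ c'L^{-1/2}e^{-12m/\Xi}.$$

If $\epsilon\le c/L$ with $c$ small enough, this gives $m\ge\frac1{24}\Xi\ln(1/\epsilon)>\lceil\Xi\rceil$. Therefore $Q=m$, and (a) follows.

(b) Let $x_0$ be the peak, and choose the sign so that

$$\phi(t)=\pm\big(f(x_0+t)-f(x_0)\big)=t-\gamma t^3+O(t^4),\qquad \gamma>0.$$

Choose $t_*\le1$ such that $[x_0-t_*,x_0+t_*]\subseteq I$ and

$$\gamma\le\phi(t)^{-2}-t^{-2}\le3\gamma\qquad(0<|t|\le t_*).$$

Put $g_1=\min\big(2,(1+\gamma t_*^2)^{1/2}\big)$. The recursion $t_0=t_*x/2$, $t_l=\phi(gt_{l-1})$ keeps $|gt_l|\le t_*$. It is realized by a network of gain $g$ with output $y=f(x_0)\pm t_L$. For $x\ne0$, summing the inequalities for $\phi$ gives

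$$t_0^{-2}+\gamma\,\Xi^2\ \le\ g^{2L}t_L^{-2}\ \le\ t_0^{-2}+3\gamma\,\Xi^2 .$$

Thus $t_L$ is $O(g^L/\Xi)$ for all $x$, vanishes at $x=0$, and has modulus $\Omega(g^L/\Xi)$ at $x=1/\Xi$.

For $\epsilon\le c/\sqrt L$, a trigonometric polynomial within $M\epsilon$ of $t_L$ must therefore vary by a constant fraction of its supremum norm over an interval of length $O(1/\Xi)$. Bernstein's inequality $\|p'\|_\infty\le Q\|p\|_\infty$ gives $Q=\Omega(\Xi)$. $\square$

## VII. Conclusions

The measurement-free activation of Ref. [1] extends to networks of any depth and width, with constant normalization and a single factor $\log(1/\epsilon)$. At unit gain, $O(\sqrt L\log(1/\epsilon))$ queries suffice for every nondegenerate activation, including all four studied in that work. The factor $\sqrt L$ is necessary when a peak lies in the interior of $I$. For tanh and sigmoid, the complexity is $\Theta(\Xi\log(1/\epsilon))$ at every gain $g\ge1$ and every $\epsilon\le c/L$.

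Two cases remain open. For degenerate activations, and for general activations at large gain, we have only Theorem 3(a), and we do not know the best value of $\kappa$. Our bounds also depend on the $\ell_1$ norms of the weight rows, so they do not settle the model of Ref. [7], where only spectral norms are bounded.
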